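# The Limits of Efficient UAV Recharge Scheduling for Heterogeneous and Persistent Aerial Service

Claude

*Autonomous unpublished manuscript*

**Abstract**—Keeping one UAV at each of $N$ aerial locations requires backup UAVs, since every vehicle must return to a station to recharge. Arribas, Cholvi and Mancuso computed the minimum fleet size $M^*$ when all locations are equally far from the station, and gave a heuristic for unequal distances. In this paper, we determine how close to $M^*$ a polynomial-time algorithm can be guaranteed to come. We prove that, for every fixed $\varepsilon>0$, an additive error of $(M^*)^{1/3-\varepsilon}$ is impossible unless P = NP. This holds with instantaneous recharging, if locations may lie near the limit of the flight range. It also holds with nearly equal distances, if recharging may be slow. The exponent is sharp, since a simple algorithm has error $O((M^*)^{1/3}\log M^*)$. In terms of $N$, sharing no UAVs between locations wastes at most $N-1$ of them. We prove that, when exponentially large fleets are allowed, an error of $(1-\varepsilon)N$ is impossible unless P = NP.

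**Index Terms**—UAV, recharge schedule, persistent aerial service, hardness of approximation.

## I. Introduction

Unmanned aerial vehicles (UAVs) can act as relays or sensors where no fixed infrastructure is available. Their batteries are short-lived, so a UAV on duty has to be relieved regularly, and it is then unavailable while it flies home and recharges. The cost of a persistent service therefore depends on how well the absences at different locations can be interleaved.

Arribas, Cholvi and Mancuso [1] formalized this as the *UAV Persistent Service* (UPS) problem. They derived a lower bound $M_{LB}$ on the minimum fleet size $M^*$, and their algorithm HoRR attains it when all distances are equal. For unequal distances they proposed the heuristic PHeRR, which on average stays within 10% of $M_{LB}$ in their simulations. It is natural to ask whether a better algorithm could always come within a few UAVs of the optimum.

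In this article, we show that it cannot, unless P = NP, and we locate the limit. For every fixed $\varepsilon>0$, the following tasks are NP-hard:

1. approximating $M^*$ with additive error $(M^*)^{1/3-\varepsilon}$ (Theorem 1);
2. distinguishing $M^*=M_{LB}$ from $M^*>M_{LB}+M_{LB}^{1/4-\varepsilon}$ (Theorem 2);
3. approximating $M^*$ with additive error $(1-\varepsilon)N$ (Theorem 4).

The exponent $1/3$ in the first result and the coefficient $1$ in the third are best possible. The first two results use fleets of polynomial size, while the third uses exponentially large ones. In all three, each location needs many UAVs, because recharging is slow or the location is remote. These are worst-case asymptotic results, and they do not contradict the simulations of [1].

Section II reviews earlier work, and Section III fixes the model. Section IV proves the hardness results in terms of the fleet size, and Section V gives the matching algorithm. Section VI treats the error in terms of $N$, and Section VII concludes. Two technical proofs are in the appendices.

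## II. Related Work

Fleet minimization for continuous coverage was studied by Shakhatreh et al. [2] and by Hartuv, Agmon and Kraus [3]. The approximation factors in this line of work, as surveyed in [1], lie between 1.5 and 1.7. Ramesh and Thomas [4] size a pool of spares against synchronized replacement requests.

The closest work is [1], which states that the exact UPS problem is NP-hard. We do not rely on that statement, because the reduction in its Appendix A defines the item sizes from the partition being sought. Our theorems imply it. We know of no published hardness of approximation for UPS.

The problem is related to pinwheel and windows scheduling, in which unit-length jobs must recur within given deadlines. Pinwheel scheduling was recently shown to be NP-hard [5], strongly NP-hard [6] and PSPACE-complete [7]. These results concern exact feasibility, and unit jobs admit very good approximations. A set of density $h$ fits on $h+O(\log h)$ machines [8], and for large deadlines the loss on one machine is governed by a polylogarithmic term [9]. The polynomial barrier proved here thus separates UPS from these problems.

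We borrow several ideas. Encoding constraints by prime factors of periods goes back to [10], [11]. The Fourier inequality in Lemma 4 is the classical majorant principle (see [12, Ch. 7]). The algorithm of Section V combines HoRR with grouping in the style of [13] and random phases as in [14]. Section VI starts from the hardness of hypergraph vertex cover [15].

## III. Reference Scenario

We use the model of [1]. The input consists of rational numbers in binary, and the locations are listed one by one.

*a) UAVs and the station:* The UAVs are identical and have maximum flight time $f$. In each flight, a UAV leaves the recharging station (RS), serves one location and returns. It then needs time $c\ge0$ before it can take off again. The RS can handle any number of UAVs at once.

*b) Locations:* The displacement time between the RS and location $i$ is $g_i$, where $0<2g_i<f$. The *overhead* of $i$ is $2g_i/f$. We choose the time unit so that $f+c=1$, and define the *rate* of $i$ and the total rate by
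$$\lambda_i=\frac{f+c}{f-2g_i},\qquad W=\sum_{i=1}^N\lambda_i .$$
One flight serves $i$ for at most $1/\lambda_i$. The lower bound of [1, Theorem 4] reads $M^*\ge M_{LB}=\lceil W\rceil$.

**The UPS problem.** *Find the least number $M^*$ of UAVs that can keep every location covered at all times after an initial deployment.*

An algorithm has *error* $E$ if it returns an integer $M$ with $M^*\le M\le M^*+E$. Our hardness results do not require it to output a schedule.

We describe schedules by means of the 1-periodic, mean-zero functions
$$b_\lambda(x)=\lfloor x\rfloor-\lfloor x-\lambda\rfloor-\lambda=\mathbf 1\big[\{x\}<\{\lambda\}\big]-\{\lambda\},$$
where $\{x\}$ is the fractional part of $x$. Part (b) of the next lemma says that, on a suitable time window, any schedule behaves like a periodic one with drifting phases, and that drift costs UAVs.

**Lemma 1.** *(a) Suppose that consecutive take-offs towards each location $i$ are at most $1/\lambda_i$ apart, and that every interval $(t-1,t]$ contains at most $M$ take-offs. Then $M^*\le M$. In particular, for any constants $\phi_i$,*
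$$M^*\le W+\max_t\sum_i b_{\lambda_i}(\lambda_it+\phi_i).\tag{1}$$

*(b) Suppose that all $\lambda_i\ge2$, and let $G=M^*-W$. For every $T>0$ there are continuous, piecewise linear, nondecreasing functions $\phi_i$ on $[0,T]$ such that*
$$\sum_i b_{\lambda_i}(\lambda_it+\phi_i(t))\le G\quad(0\le t\le T),\qquad \sum_i\big(\phi_i(T)-\phi_i(0)\big)\le(2G+1)T .$$

*Proof.* (a) Let each UAV serve until the next one arrives. It is available again at most one time unit after its take-off, so $M$ UAVs suffice. For (1), launch a UAV towards $i$ whenever $\lambda_it+\phi_i$ is an integer.

(b) Take an optimal schedule, and discard redundant flights until none is left. The take-off times $t_1<t_2<\cdots$ towards $i$ then have gaps of at most $1/\lambda_i$. Let $\theta_i$ interpolate linearly the values $\theta_i(t_k)=k$. The function $\phi_i(t)=\theta_i(t)-\lambda_it$ is nondecreasing.

Put $\ell_i=2g_i+c=1-1/\lambda_i$. The $k$-th flight keeps a UAV busy throughout $[t_k,t_{k+1}+\ell_i)$. Hence, from some time $t_0$ on, the number of UAVs busy with $i$ is at least
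$$1+\lfloor\theta_i(t)\rfloor-\lfloor\theta_i(t-\ell_i)\rfloor.\tag{2}$$
Since $\theta_i(t-\ell_i)\le\theta_i(t)-\lambda_i+1$, this is at least $\lambda_i+b_{\lambda_i}(\theta_i(t))$. Summing over $i$ gives the first inequality for all $t\ge t_0$.

The quantity (2) is at most $M^*$, so its integral over $[t_0,t_0+H]$ is
$$\lambda_iH+\ell_i\big(\phi_i(t_0+H)-\phi_i(t_0)\big)$$
up to a term bounded independently of $H$. These integrals add up to at most $M^*H$, and $\ell_i\ge1/2$. So the total increase of the $\phi_i$ is at most $2GH$ plus a constant. Letting $H\to\infty$, we find a window of length $T$ on which it is at most $(2G+1)T$. Move the time origin to the start of that window, adding a constant to each $\phi_i$. ∎

Serving each location separately gives
$$M^*\le\sum_i\lceil\lambda_i\rceil\le M_{LB}+N-1.\tag{3}$$

Below, $\chi(x)=e^{2\pi\mathrm ix}$, logarithms are in base 2, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For a 1-periodic function $S$ we write $\hat S(k)=\int_0^1S(x)\chi(-kx)\,dx$. For $h\neq0$,
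$$\hat b_\lambda(h)=\frac{1-\chi(-h\lambda)}{2\pi\mathrm ih}.\tag{4}$$
We also use the Fejér kernel $F_K(x)=\sum_{|k|<K}(1-|k|/K)\chi(kx)$. It is nonnegative, has integral 1 over a period, and is at most $1/(4Kx^2)$ for $|x|\le1/2$.

## IV. Error in Terms of the Fleet Size: NP-hardness

In this section, we start from an NP-hard question about exact cancellation of square waves. We then place many rescaled copies of one instance in a single scenario, and estimate the covering cost in the two cases.

### A. Cancelling square waves

Let $\sigma=2b_{1/2}$ be the 1-periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. Given a list of odd positive integers $a_1,\dots,a_n$, with repetitions allowed, and real phases $\psi_j$, put
$$S(x)=\sum_{j=1}^n\sigma(a_jx+\psi_j).$$
The list is *cancelling* if $S\equiv0$ for some phases. It is *$K$-resistant* if $\sum_{k=1}^K|\hat S(k)|\ge1/4$ for all phases.

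In *Exact Cover by 3-Sets* (X3C), we are given a family of triples and ask whether some subfamily partitions the ground set. The problem is NP-complete even if each element lies in one, two or three triples [16, problem SP2], and we always assume this.

**Lemma 2.** *For every fixed $\delta>0$, an X3C instance can be mapped in polynomial time to odd positive integers $a_1,\dots,a_n$ and an integer $K\ge\sum_ja_j$ with the following properties. The value of $K$ is polynomially bounded, and $\max_ja_j\le(1+\delta)\min_ja_j$. The list is cancelling if an exact cover exists, and $K$-resistant otherwise.*

The proof is in Appendix A. Increasing $K$ preserves resistance, so we may assume that $K$ exceeds any given constant.

### B. The scenario

Take the list of Lemma 2 and positive integers $U,Y,T$. Put $R=UY$ and $\eta=(Y-1)/T$, and assume that
$$T\text{ is even},\qquad T^2\le R,\qquad \eta\le\frac1{4K}.\tag{5}$$
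Let $\Lambda=2KU$ and
$$\Gamma=\Big\{\Lambda+u+\tfrac12+\tfrac yT:\ u=0,\dots,U-1,\ \ y=0,\dots,Y-1\Big\}.$$
For each $\gamma\in\Gamma$ and each $j$, the scenario has a location $(\gamma,j)$ of rate $a_j\gamma$.

The set $\Gamma$ consists of $R$ distinct multiples of $1/T$, and
$$k\Gamma\subset\big(k\Lambda,\ k\Lambda+\Lambda/2\big)\qquad(1\le k\le K).\tag{6}$$
Conditions (5) give $Y\le T\le U\le\Lambda$. Together with (3), the construction gives
$$RU\le M_{LB}\le M^*\le4K^2RU.\tag{7}$$

Fix rationals $0<\omega_0<\omega_1<1$. The rates can be realized in either of two classes of scenarios.

- **Class A: $c=0$.** Take $f=1$ and $2g_i=1-1/\lambda_i$.
- **Class B: all overheads lie in $[\omega_0,\omega_1]$.** Take $f=1/((1-\omega_0)\lambda_{\min})$, $c=1-f$ and $2g_i=f-1/\lambda_i$.

In the second case, the overhead of $i$ is $1-(1-\omega_0)\lambda_{\min}/\lambda_i$, and $\lambda_{\max}/\lambda_{\min}\le(1+\delta)(1+\frac1{2K})$. For small $\delta$ and large $K$, we therefore have $c\ge0$ and all overheads in the required interval.

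### C. Covering cost of a cancelling list

**Lemma 3.** *If the list is cancelling, then*
$$M^*-W=O\Big(K\sqrt{\eta R\log(KR)}+K\log(KR)\Big).$$
*If moreover $Y=1$, then $M^*=M_{LB}$.*

*Proof.* Let $\psi_j$ be cancelling phases, and let the numbers $x_\gamma$ be independent and uniform in $[0,1)$. We apply (1) with the phase $\psi_j+a_jx_\gamma$ at location $(\gamma,j)$. Write
$$\theta_{\gamma,j}(t)=a_j(\gamma t+x_\gamma)+\psi_j .$$
If $y$ is the index of $\gamma$, then $\{a_j\gamma\}=\frac12+a_jy/T$. By cancellation, for each $\gamma$ and $t$, exactly $n/2$ indices $j$ have $\{\theta_{\gamma,j}(t)\}<\frac12$. Hence
$$\sum_{\gamma,j}b_{a_j\gamma}(\theta_{\gamma,j}(t))=\sum_\gamma X_\gamma(t)-\mu,$$
where $X_\gamma(t)$ counts the $j$ with
$$\{\theta_{\gamma,j}(t)\}\in\big[\tfrac12,\ \tfrac12+a_jy/T\big),\tag{8}$$
and $\mu\le K\eta R$ is the total length of the intervals in (8). If $Y=1$, these intervals are empty, so $M^*\le W\le M_{LB}$.

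In general, the $X_\gamma$ have period $T$. Split $[0,T]$ into $\lceil TW\rceil$ intervals of length at most $1/W$. For such an interval $I$, let $X^I_\gamma$ count the $j$ that satisfy (8) at some $t\in I$. These variables are independent for different $\gamma$, and they lie in $[0,K]$. During $I$, the function $\theta_{\gamma,j}$ advances by at most $a_j\gamma/W$, so their total mean is at most $\mu+1$. Their total variance is then at most $K(\mu+1)$. Bernstein's inequality gives
$$\Pr\Big[\sum_\gamma X_\gamma^I>\mu+1+\sqrt{2K(\mu+1)x}+Kx\Big]\le e^{-x}.$$
Take $x=\ln(2\lceil TW\rceil)=O(\log(KR))$. With positive probability, none of these events occurs, and the lemma follows. ∎

### D. Covering cost of a resistant list

The next bound applies to all schedules, periodic or not. Resistance forces the number of busy UAVs to oscillate at many frequencies, and a small drift cannot remove these oscillations.

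**Lemma 4.** *If the list is $K$-resistant, then*
$$M^*-W+1=\Omega\bigg(\frac{\sqrt R}{K^2\log R}\bigg).$$

*Proof.* Take $G$ and the $\phi_i$ from Lemma 1(b). Put $V_i=\phi_i(T)-\phi_i(0)$ and $V=\sum_iV_i\le2(G+1)T$. The function
$$D(t)=G-\sum_ib_{\lambda_i}(\lambda_it+\phi_i(t))$$
is nonnegative on $[0,T]$. Define $D_0$ in the same way, with $\phi_i(0)$ in place of $\phi_i(t)$. In this proof, $\xi$ ranges over multiples of $1/T$, and $\hat D(\xi)=\frac1T\int_0^TD(t)\chi(-\xi t)\,dt$; likewise for $D_0$.

Let $d_i(\xi)$ be the distance from $\xi$ to $\lambda_i\mathbb Z\setminus\{0,\xi\}$. Lemma 6 in Appendix B gives
$$|\hat D(\xi)-\hat D_0(\xi)|\le\sum_i2V_i\bigg(\frac{2+|\xi|/\lambda_i}{T\,d_i(\xi)}+\mathbf 1\big[\xi\in\lambda_i\mathbb Z\setminus\{0\}\big]\bigg).\tag{9}$$

*1) Oscillations without drift.* Let $k\le K$ be odd and positive, and let $\gamma\in\Gamma$. If $k\gamma=k'\gamma'$ with $k'$ an integer and $\gamma'\in\Gamma$, then (6) forces $k'=k$ and $\gamma'=\gamma$. So only the locations $(\gamma,j)$ with $a_j\mid k$ contribute to $\hat D_0(k\gamma)$. Let $S_\gamma$ be the sum $S$ with phases $\phi_{\gamma,j}(0)$. By (4),
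$$\hat D_0(k\gamma)=-\frac{1-\chi(-k\gamma)}4\,\hat S_\gamma(k).$$
Since $\{k\gamma\}\in[\frac12,\frac34]$, we have $|1-\chi(-k\gamma)|\ge1$. Also, $\hat S_\gamma$ vanishes at even integers. Summing the resistance inequality over $\gamma$, we can therefore fix an odd $k\le K$ with
$$\sum_\gamma|\hat D_0(k\gamma)|\ge\frac R{16K}.$$

*2) Effect of the drift.* Fix a location $i$. Since $\lambda_i\ge\Lambda$, (6) shows that the $R$ numbers $k\gamma$ are distinct modulo $\lambda_i$, and that $k\gamma/\lambda_i\le K+1$. At most one of them is a multiple of $\lambda_i$, and it has $Td_i\ge1$. For the others, $Td_i(k\gamma)\ge T\operatorname{dist}(k\gamma,\lambda_i\mathbb Z)$. The right side is a positive integer, and it takes each value at most twice. Hence $\sum_\gamma1/(Td_i(k\gamma))=O(\log R)$, and (9) yields
$$\sum_\gamma|\hat D(k\gamma)-\hat D_0(k\gamma)|=O(KV\log R).$$
If the left side exceeds $R/(32K)$, then $G+1=\Omega(R/(TK^2\log R))$. As $T\le\sqrt R$, we are done in this case. Otherwise, the Cauchy–Schwarz inequality gives
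$$\sum_\gamma|\hat D(k\gamma)|^2\ge\frac R{(32K)^2}.\tag{10}$$

*3) Low frequencies.* Let $|\xi|<\Lambda/2$. Then $\hat D_0(\xi)$ equals $G$ for $\xi=0$ and vanishes otherwise. Moreover $d_i(\xi)\ge\Lambda/2$, so (9) is at most $10V/(T\Lambda)\le20(G+1)/\Lambda$. There are fewer than $\Lambda T\le\Lambda^2$ such frequencies. Hence
$$\sum_{|\xi|<\Lambda/2}|\hat D(\xi)|^2=O\big((G+1)^2\big).\tag{11}$$

*4) Positivity.* For any multiple $\xi_0$ of $1/T$,
$$\sum_{|\xi|<\Lambda/2}\Big(1-\frac{2|\xi|}\Lambda\Big)|\hat D(\xi_0+\xi)|^2=\frac1{T^2}\int_0^T\!\!\int_0^TD(t)D(t')\,\chi\big(\xi_0(t'-t)\big)\,F_{\Lambda T/2}\Big(\frac{t'-t}T\Big)\,dt\,dt'.$$
Both $D$ and the Fejér kernel are nonnegative, so this expression is largest at $\xi_0=0$, where it is bounded by (11). At $\xi_0=k\Lambda+\Lambda/4$, it is at least half of the sum in (10), by (6). Therefore $G+1=\Omega(\sqrt R/K)$. ∎

### E. NP-hardness

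**Theorem 1.** *Fix $0<\varepsilon<1/3$ and either of the classes A and B. Unless P = NP, no polynomial-time algorithm has error $(M^*)^{1/3-\varepsilon}$ on that class.*

*Under the stronger assumption $\mathrm{NP}\not\subseteq\bigcap_{\beta>0}\mathrm{DTIME}(2^{n^\beta})$, there is a constant $C$ such that no polynomial-time algorithm has error $(M^*)^{1/3}/\log^CM^*$ on that class.*

*Proof.* Apply Lemma 2 to an X3C instance of size $z$, with $K$ sufficiently large. Let $T\ge K^{21}$ be a power of two, chosen below. Let $s$ be the power of two with
$$K^6\log^4T\le s<2K^6\log^4T,$$
so that $s\le T$. Set $Y=T/s$ and $U=sT$. Then $R=T^2$ and $\eta<1/s$, so (5) holds. The scenario is built in time polynomial in $T$.

By Lemmas 3 and 4,
$$M^*-W=O\Big(\frac T{K^2\log^{3/2}T}\Big)\ \text{ if an exact cover exists},\qquad M^*-W=\Omega\Big(\frac T{K^2\log T}\Big)\ \text{ otherwise}.$$
Put $J=\lfloor T/(K^2\log^{4/3}T)\rfloor$. In the first case $M^*\le W+J$, and in the second $M^*>W+2J$. So an algorithm with error at most $J$ decides the X3C instance.

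By (7), $T^3\le M^*\le8K^8T^3\log^4T$, and hence
$$(M^*)^{1/3}\le J\,K^5\log^3T.\tag{12}$$
For the first claim, let $T$ be the least power of two that is at least $K^{\lceil7/\varepsilon\rceil}$. The reduction is then polynomial, and $K^5\log^3T\le T^{3\varepsilon}\le(M^*)^\varepsilon$. By (12), $(M^*)^{1/3-\varepsilon}\le J$.

For the second claim, the assumption provides a rational $\beta>0$ such that X3C cannot be decided in time $2^{O(z^\beta)}$. Take $\log T=\lceil z^\beta\rceil$. Since $K$ is polynomial in $z$, for large $z$ we have $T\ge K^{21}$ and $K^5\log^3T\le\log^CT$ with $C$ constant. By (12), $(M^*)^{1/3}/\log^CM^*\le J$. A polynomial-time algorithm with this error would decide X3C in time $2^{O(z^\beta)}$. ∎

These scenarios have $M^*\le T^4\le N^2$, so the hardness does not come from the binary encoding. The interval $[\omega_0,\omega_1]$ may be arbitrarily short, whereas HoRR is exactly optimal when all overheads are equal.

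### F. Tightness of $M_{LB}$

The same construction shows that scenarios attaining the lower bound cannot be told apart from scenarios that miss it by far.

**Theorem 2.** *Fix $0<\varepsilon<1/4$ and either of the classes A and B. It is NP-hard to distinguish scenarios of that class with $M^*=M_{LB}$ from those with $M^*>M_{LB}+M_{LB}^{1/4-\varepsilon}$.*

*Proof.* Take $Y=1$, $T=2$ and $U=R=K^{\lceil4/\varepsilon\rceil}$. If an exact cover exists, Lemma 3 gives $M^*=M_{LB}$. Otherwise, Lemma 4 gives $M^*-M_{LB}=\Omega(\sqrt R/(K^2\log R))$. By (7),
$$M_{LB}^{1/4-\varepsilon}\le\sqrt{2KR}\;R^{-2\varepsilon}\le\sqrt{2R}\,/K^{7},$$
which is smaller for large $K$. ∎

## V. Error in Terms of the Fleet Size: the SRR Algorithm

In this section, we show that the exponent in Theorem 1 cannot be raised. Like PHeRR, the algorithm below partitions the locations and rotates UAVs within each group. Its groups, however, share one pool of backup UAVs.

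> **Algorithm 1: Staggered Rotating Recharge (SRR)**
>
> 1. If $N^3\le W$, serve each location separately and stop.
> 2. Set $E=\lceil W^{1/3}\rceil$ and $Q=\lceil W\rceil$. Sort the locations by decreasing rate.
> 3. While locations remain, let $\lambda$ be the largest remaining rate. Form a group from the first $\lceil E/\lambda\rceil$ remaining locations, or from all of them if there are fewer. If the group has $h$ members, set $\nu=\lceil Qh\lambda\rceil/Q$.
> 4. Choose a phase $\phi\in\{0,\frac1Q,\dots,\frac{Q-1}Q\}$ for each group, as in the proof below.
> 5. For each group, launch a UAV whenever $\nu t+\phi$ is an integer, serving its members in cyclic order.

**Theorem 3.** *SRR runs in deterministic polynomial time and covers all locations with $M_{LB}+O(M_{LB}^{1/3}\log M_{LB})$ UAVs.*

*Proof.* If the algorithm stops at Step 1, use (3). Otherwise $W<N^3$. Each member of a group receives a UAV every $h/\nu\le1/\lambda$ time units, so Lemma 1(a) applies.

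A group with $h>1$ has $\lambda<E$ and $h\le2E/\lambda$. If its smallest rate is $\lambda'$, then $h\lambda$ exceeds the sum of its rates by at most $2E(1-\lambda'/\lambda)\le2E\ln(\lambda/\lambda')$. The rates are sorted and at least 1, so these terms add up to at most $2E\ln E$. Every group but the last has $h\lambda\ge E$. Hence there are $O(Q^{2/3})$ groups, and $\sum\nu\le W+O(Q^{1/3}\log Q)$.

The number of take-offs in $(t-1,t]$ is the sum over the groups of $\lfloor\nu t+\phi\rfloor-\lfloor\nu t+\phi-\nu\rfloor$. This sum has period $Q$ and attains its maximum at a take-off time. Over all choices of phases, there are at most $Q^2\sum\nu=O(Q^3)$ possible take-off times in one period.

Choose the phases independently and uniformly. At a fixed time, each summand lies in $\{\lfloor\nu\rfloor,\lceil\nu\rceil\}$ and has mean $\nu$, because $Q\nu$ is an integer. By Hoeffding's inequality, for a suitable constant $C$, the expected number of possible take-off times at which the sum exceeds $\sum\nu+CQ^{1/3}\sqrt{\log Q}$ is below 1.

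Now fix the phases one at a time, keeping the conditional expectation below 1. Each probability involved is a tail of a sum of independent Bernoulli variables, and dynamic programming computes it exactly in polynomial time. ∎

**Corollary 1.** *If P ≠ NP, the infimum of the exponents $\alpha$ for which UPS has a polynomial-time algorithm with error at most a constant times $(M^*)^\alpha$ is exactly $1/3$.*

## VI. Error in Terms of the Number of Locations

By (3), sharing no UAVs has error at most $N-1$. We show that this is asymptotically optimal as a function of $N$. A set of vertices of a hypergraph $H$ is *independent* if it contains no edge, and $\alpha(H)$ denotes the largest size of such a set.

**Lemma 5.** *Fix $k\ge3$. Given a $k$-uniform hypergraph $H$ on $\{1,\dots,N\}$, one can build in polynomial time a scenario with $N$ locations, $c=0$ and $M^*=M_{LB}-1+\alpha(H)$.*

*Proof.* *1) Construction.* Let $u_i=(1,i,\dots,i^{k-2})$ and $B=kN^{k^2}$. For each edge $e$, Cramer's rule gives a relation $\sum_{i\in e}w_{e,i}u_i=0$ whose coefficients are Vandermonde determinants up to sign. They are nonzero integers with $\sum_{i\in e}|w_{e,i}|\le B$.

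Let $\mathcal F$ consist of the edges and the singletons $\{i\}$. Choose distinct primes $q_e>7B$, for $e\in\mathcal F$. Let $Q$ be their product, let $m_i=\prod_{e\in\mathcal F:\,i\in e}q_e$, and put $Z=4QB$. Define $\nu=(\nu_0,\dots,\nu_{k-2})$ and the rates by
$$\nu_0=QZ+3,\qquad\nu_l=QZ^{l+1}\ \ (l\ge1),\qquad\lambda_i=\langle u_i,\nu\rangle/m_i.$$
Take $f=1$ and $2g_i=1-1/\lambda_i$. All these numbers have polynomial length, and $\lambda_i\ge2$.

We have $\{\lambda_i\}=3/m_i$ and $\sum_i3/m_i<1$, so $\sum_i\lfloor\lambda_i\rfloor=M_{LB}-1$. Call $i$ *active* at time $t$ if $\langle u_i,\nu\rangle t+m_i\phi_i\in[0,3)+m_i\mathbb Z$. Then
$$W+\sum_ib_{\lambda_i}(\lambda_it+\phi_i)=M_{LB}-1+\#\{\text{active locations}\}.\tag{13}$$

*2) Upper bound.* By the Chinese remainder theorem, there are integers $\beta_i$ with $\sum_{i\in e}w_{e,i}\beta_i\equiv(q_e-1)/2\pmod{q_e}$ for every edge $e$. Take $\phi_i=\beta_i/m_i$.

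Suppose that all members of an edge $e$ are active at once. Combining their conditions with the coefficients $w_{e,i}$ eliminates $t$. It shows that $(q_e-1)/2$ is within $3B$ of a multiple of $q_e$, which is false. So the active set is always independent, and (1) and (13) give $M^*\le M_{LB}-1+\alpha(H)$.

*3) Lower bound.* Apply Lemma 1(b) with $T=1/((2N+1)Q)$. By (3), $G\le N$, so each $\phi_i$ increases by at most $1/Q$. With $\beta_i=\lfloor m_i\phi_i(0)\rfloor$, we have $m_i\phi_i(t)\in[\beta_i,\beta_i+2)$ on $[0,T]$.

Let $I$ be a maximum independent set. Each $e\in\mathcal F$ meets $I$ in at most $k-1$ vertices, and their vectors $u_i$ are linearly independent modulo $q_e$. Solving modulo each prime, we obtain an integer vector $\tau$ with $\langle u_i,\tau\rangle\equiv-\beta_i\pmod{m_i}$ for all $i\in I$.

We claim that some $t\in[0,T]$ satisfies $\nu_lt\in\tau_l+[0,1/B]+Q\mathbb Z$ for all $l$. The $l$-th condition holds on intervals of length $1/(B\nu_l)$, and every interval of length $2Q/\nu_l$ contains one of them. Since $T\ge2Q/\nu_0$ and $1/(B\nu_l)\ge2Q/\nu_{l+1}$, these intervals can be chosen nested inside $[0,T]$. This proves the claim.

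The entries of $u_i$ are positive and add up to at most $B$. So, at that time, $\langle u_i,\nu\rangle t\in-\beta_i+[0,1]+m_i\mathbb Z$ for all $i\in I$. All of $I$ is then active, and Lemma 1(b) and (13) give $M^*\ge M_{LB}-1+\alpha(H)$. ∎

**Theorem 4.** *For every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish $M^*\ge M_{LB}+(1-\varepsilon)N$ from $M^*\le M_{LB}+\varepsilon N$, even if $c=0$. Here $M^*$ may be exponential in the input size. Unless P = NP, no polynomial-time algorithm has error $(1-\varepsilon)N$.*

*Proof.* Dinur, Guruswami, Khot and Regev [15, Sections 1 and 4] prove the following for every $k\ge3$ and $\varepsilon'>0$. For $k$-uniform hypergraphs on $N$ vertices, it is NP-hard to distinguish $\alpha(H)\ge(1-\frac1{k-1}-\varepsilon')N$ from $\alpha(H)\le\varepsilon'N$. As they note, their vertex weights can be removed by duplicating vertices.

Take $\varepsilon'=\varepsilon/3$ and $k\ge1+3/\varepsilon$. We may assume $N\ge3/\varepsilon$, and Lemma 5 then gives the first claim. The second follows by applying the first with $\varepsilon/3$. ∎

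## VII. Conclusions

We have determined how far efficient recharge scheduling can be improved in the worst case. If P ≠ NP, the best additive error has exponent $1/3$ in the fleet size. As a function of the number of locations, it is asymptotically the error of sharing no UAVs at all. Our hard scenarios have rates $(f+c)/(f-2g_i)$ that grow with the input. We have not determined the best error when these rates are bounded by a constant.

## Appendix A: NP-hardness of Cancelling Square Waves

Here we prove Lemma 2. We call each term $\sigma(ax+\psi)$ a *wave* of frequency $a$. Its jumps form a translate of $\frac1{2a}\mathbb Z$.

**1) From X3C to an assignment of edges.** Take two copies of the element–triple incidence graph, and mark the vertices of the second copy with a prime. Join the two copies $\tau,\tau'$ of each triple by an edge, called a *rung*. The resulting graph has maximum degree 4. Let $z$ be its number of vertices.

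An element $u$ of degree $d$ gets *quota* $d-1$, and its copy $u'$ gets quota 1. An assignment of every edge to one of its endpoints is *good* if:

- no element vertex receives more edges than its quota;
- a triple vertex that receives its rung receives no other edge.

A good assignment gives an exact cover, formed by the triples $\tau$ whose rung goes to $\tau'$. Indeed, each $u$ leaves an edge to some triple $\tau$, which cannot also receive its rung. So $u$ is covered. Every selected triple containing $u$ forces an edge onto $u'$, so $u$ is covered only once.

Conversely, take an exact cover. For $\tau$ in the cover, give the rung to $\tau'$ and give $\tau$ its other three edges. For the other triples, exchange the roles of $\tau$ and $\tau'$. Give all remaining edges to element vertices. Then each element vertex receives exactly its quota.

**2) The list.** Fix $0<\delta'\le1/4$ with $(1+\delta')^3\le1+\delta$. Let $P=C_0z^2$, where $C_0$ is a large constant depending on $\delta'$. Put $\kappa_e=5$ for edges of the first copy, $\kappa_e=7$ for edges of the second, and $\kappa_e=1$ for rungs. By König's theorem, we can color the edges properly with seven colors: three for each copy and one for the rungs.

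By the prime number theorem, we can choose distinct primes, one prime $p_v$ for each vertex and one for each color, as follows. Write $m_e$ for the prime of the color of $e$. Put $q_v=5p_v$ in the first copy and $q_v=7p_v$ in the second. We require
$$q_v,\ \kappa_em_e\in[P,(1+\delta')P].$$
All these primes are at least $P/7>7$. Let $\Pi$ be the product of the seven color primes. For $e=vw$, define
$$L_e=q_vq_w/\kappa_e,\qquad r_{e,v}=L_e/q_v=q_w/\kappa_e.$$
Thus $r_{e,v}$ equals $q_w$ for a rung and $p_w$ otherwise. It is coprime to $2m_e$, to $r_{e,w}$, and to $r_{e',v}$ for every other edge $e'$ at $v$.

The list consists of the following waves.

- Each edge $e$ has $m_e$ waves of frequency $a_e=\Pi L_e/m_e$.
- Each vertex $v$ has $n_v$ waves of frequency $a_v=\Pi q_v$. For a triple vertex with rung $e$, set $n_v=r_{e,v}$. For an element vertex, let $n_v$ be its quota times $\max_{e\ni v}r_{e,v}$.

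All frequencies are odd and lie between $\Pi P/(1+\delta')$ and $\Pi P(1+\delta')^2$. There are at most $4zP$ waves, and the sum $A$ of their frequencies is polynomial in $z$. Set
$$\rho=\frac1{10A^3},\qquad\zeta=\frac\rho{2A+2},\qquad K=\frac{2(A+1)}\zeta.$$

**3) An exact cover makes the list cancelling.** For odd $m$,
$$\sum_{l=0}^{m-1}\sigma(x+l/m)=\sigma(mx).$$
Indeed, both sides have period $1/m$. For $0\le x<1/m$, the number of positive terms on the left is $(m+1)/2$ if $x<1/(2m)$, and $(m-1)/2$ otherwise.

Use the assignment constructed in Step 1. If $e$ goes to $v$, arrange the waves of $e$ to add up to $\sigma(\Pi L_ex)$, and arrange $r_{e,v}$ waves of $v$ to add up to $-\sigma(\Pi L_ex)$.

A triple vertex uses either all its waves, or an odd number that is at most $3(1+\delta')P/5\le n_v$. Its $n_v$ is odd. An element vertex uses at most $n_v$ waves, and this number has the parity of its quota, as does $n_v$. So an even number of waves remains at each vertex. These cancel in pairs, since $\sigma(x+\frac12)=-\sigma(x)$.

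**4) Near-cancellation gives an exact cover.** Fix any phases, and suppose that

$(\ast)$ there is no open interval of length $\zeta$ on which $S$ is a nonzero constant.

We construct a good assignment. Fix $e=vw$, and let $S_e$ be the sum of the waves of $e$. It takes odd values, and $S_e(x+\frac12)=-S_e(x)$.

The jumps of these waves cut the circle $\mathbb R/\mathbb Z$ into at most $2A$ arcs. Call an arc *long* if its length is at least $\zeta$. A long arc exists, and its translate by $\frac12$ is a long arc with the opposite value. So two consecutive long arcs have different values, and they are at most $2A\zeta$ apart. Hence there is a point $x_e$ such that, within distance $\rho$ of it, $S_e$ takes two different constant values on two intervals of length $\zeta$. By periodicity, the same holds at $x_e+l/a_e$ for every residue $l$ modulo $a_e$.

Say that a wave *hits* $l$ if it has a jump within $\rho$ of $x_e+l/a_e$. Every $l$ is hit by a wave not belonging to $e$. Otherwise, $S$ would take two different constant values on the two intervals, contradicting $(\ast)$.

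Suppose that a wave of frequency $a$ hits both $l$ and $l'$. Then $(l-l')/a_e$ is within $2\rho<1/(2aa_e)$ of a multiple of $1/(2a)$, and so it is such a multiple. Since $a_e$ is odd, $l$ and $l'$ are congruent modulo the numerator of $a_e/a$ in lowest terms. This numerator is:

- $r_{e,v}$ for a wave of $v$, and $r_{e,w}$ for a wave of $w$;
- a multiple of $p_vp_w$ for a wave of another vertex, or of an edge disjoint from $e$;
- a multiple of $p_wm_{e'}$ for a wave of an edge $e'\ne e$ at $v$, and symmetrically at $w$.

A wave of the last two kinds hits at most a fraction $49/P^2$ of the residues. Together, they hit at most a fraction $196z/P\le10^{-4}$.

Let $\alpha_v$ be the fraction of classes modulo $r_{e,v}$ that contain no residue hit by a wave of $v$, and define $\alpha_w$ likewise. The two moduli are coprime divisors of $a_e$, so the Chinese remainder theorem gives $\alpha_v\alpha_w\le10^{-4}$. Assign $e$ to an endpoint, say $v$, with $\alpha_v\le1/100$. Select a set $\mathcal W_e$ of at least $0.99\,r_{e,v}$ waves of $v$ that hit pairwise different classes modulo $r_{e,v}$.

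If two edges $e\ne e'$ are assigned to $v$, then $|\mathcal W_e\cap\mathcal W_{e'}|\le1$. To see this, suppose that two common waves hit $l_1,l_2$ for $e$ and $l_1',l_2'$ for $e'$. Then
$$\frac{l_1-l_2}{a_e}-\frac{l_1'-l_2'}{a_{e'}}$$
is within $4\rho<1/(2a_va_ea_{e'})$ of a multiple of $1/(2a_v)$, and so it is such a multiple. Multiplying by $2a_v$, we get
$$\frac{2m_e(l_1-l_2)}{r_{e,v}}-\frac{2m_{e'}(l_1'-l_2')}{r_{e',v}}\in\mathbb Z.$$
By coprimality, $r_{e,v}$ divides $l_1-l_2$. This contradicts the choice of $\mathcal W_e$.

At most six pairs of edges meet at $v$, so
$$n_v\ge0.99\sum_{e\text{ assigned to }v}r_{e,v}-6.$$
If a triple vertex received its rung and another edge, the right side would be at least $0.99(n_v+P/7)-6$. This exceeds $n_v$, because $n_v\le1.25P$. If an element vertex of quota $j\le2$ received $j+1$ edges, the right side would be at least
$$0.99(j+1)P/\kappa-6>1.25\,jP/\kappa\ge n_v,$$
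where $\kappa\in\{5,7\}$ according to its copy. So the assignment is good, and an exact cover exists.

**5) Resistance.** If there is no exact cover, then $(\ast)$ fails for all phases. So $S$ equals a nonzero integer on an interval of length $\zeta$, with some midpoint $x_0$. Also $|S|\le A$ everywhere. On $[-\frac12,\frac12]$, the kernel $F_K$ has mass at most $1/(K\zeta)$ outside $(-\zeta/2,\zeta/2)$. Since $S$ is real and has mean zero,
$$2\sum_{k=1}^K|\hat S(k)|\ge|(F_K*S)(x_0)|\ge1-\frac{A+1}{K\zeta}=\frac12.$$
Hence the list is $K$-resistant. ∎

## Appendix B: Auxiliary Result

**Lemma 6.** *Let $\lambda,T>0$, and suppose that $\lambda T$ and $\xi T$ are integers. Let $\phi$ be continuous, piecewise linear and nondecreasing on $[0,T]$, and put $V=\phi(T)-\phi(0)$. Let $d$ be the distance from $\xi$ to $\lambda\mathbb Z\setminus\{0,\xi\}$. Then*
$$\bigg|\frac1T\int_0^T\Big(b_\lambda(\lambda t+\phi(t))-b_\lambda(\lambda t+\phi(0))\Big)\chi(-\xi t)\,dt\bigg|\le2V\bigg(\frac{2+|\xi|/\lambda}{Td}+\mathbf 1\big[\xi\in\lambda\mathbb Z\setminus\{0\}\big]\bigg).$$

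*Proof.* If $\xi=h\lambda$ for an integer $h\ne0$, the term $\hat b_\lambda(h)\chi(hx)$ of $b_\lambda$ contributes at most $\frac1{\pi|h|}\cdot2\pi|h|V=2V$, by (4). Let $b^*$ be $b_\lambda$ with this term removed, if there is one. Then $|b^*|\le2$. Define
$$\Psi(x)=\sum_{h\ne0,\ h\lambda\ne\xi}\frac{\hat b_\lambda(h)}{2\pi\mathrm i(h\lambda-\xi)}\,\chi(hx).$$

Note that $d\le\lambda$. On each side of $\xi$, the distances $|h\lambda-\xi|$ in this sum are therefore at least $d,2d,3d,\dots$. Since $\sum_h|\hat b_\lambda(h)|^2\le1/4$, the Cauchy–Schwarz inequality shows that the series converges absolutely, with
$$2\pi|\Psi|\le\frac12\cdot\frac\pi{\sqrt3\,d}\le\frac1d.$$
Comparing Fourier coefficients gives $\lambda\Psi'=b^*+2\pi\mathrm i\xi\Psi$. Hence $\Psi$ is continuous and piecewise $C^1$, and $|\Psi'|\le(2+|\xi|/\lambda)/d$.

Put $\theta(t)=\lambda t+\phi(t)$. Except at finitely many points,
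$$\frac d{dt}\Big(\chi(-\xi t)\Psi(\theta(t))\Big)=\chi(-\xi t)\Big(b^*(\theta(t))+\phi'(t)\Psi'(\theta(t))\Big).$$
We integrate, using that $\lambda T$ and $\xi T$ are integers:
$$\int_0^Tb^*(\theta(t))\chi(-\xi t)\,dt=\Psi(\phi(T))-\Psi(\phi(0))-\int_0^T\chi(-\xi t)\,\phi'(t)\,\Psi'(\theta(t))\,dt.$$
The right side has modulus at most $2V(2+|\xi|/\lambda)/d$, and it vanishes when $\phi$ is replaced by the constant $\phi(0)$. Dividing by $T$ completes the proof. ∎
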